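\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,proof}

\newcommand{\SEQ}[2]{#1 \Rightarrow #2}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\GA}{\Gamma}
\newcommand{\SI}{\Sigma}
\newcommand{\G}{\mathrm{G}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\oa}{\mathrm{oa}}
\newcommand{\en}{\mathrm{end}}
\newcommand{\LT}{\ensuremath{\mathrm{LT}_\omega}}
\newcommand{\SLT}{\ensuremath{\mathrm{SLT}_\omega}}
\newcommand{\NLT}{\ensuremath{\mathrm{NLT}_\omega}}
\newcommand{\rn}[1]{\textup{(#1)}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lm}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[prop]{Definition}
\newtheorem{rmk}[prop]{Remark}

\title{A Short Proof of the Kamide--Negri Normal Form Theorem\\
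for Classical Until-free LTL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Kamide and Negri that every derivation in their infinitary natural deduction system for classical until-free propositional linear-time temporal logic can be replaced by one that is normal in their sense and has the same open assumptions and end-formula. The proof applies a single local transformation, built from the unrestricted rules of excluded middle and explosion, to each elimination inference. The same idea yields cut elimination for their single-succedent sequent calculus. Like the original statements, these results include no subformula property. It is also shown that a normal derivation cannot always be reached by their reduction steps.
\end{abstract}

\section{Introduction}

The until-free fragment of linear-time temporal logic (LTL) \cite{Pnueli} admits Gentzen-style calculi in which rules with infinitely many premises take the place of temporal induction. Cut elimination for such calculi was proved by Kawai \cite{Kawai}, for the sequent calculus \LT, and by Baratella and Masini \cite{BM}, for a calculus of 2-sequents. For the classical propositional fragment, Kamide and Negri \cite{KN} introduced a single-succedent sequent calculus \SLT\ and a natural deduction system \NLT. Both contain a temporal form of von Plato's rule of excluded middle (see \cite{NP}), applicable to arbitrary formulas. A subsequent journal article \cite{KNj} also covers an intuitionistic variant. All definitions and comparisons in the present paper refer to the text of \cite{KN}.

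The main result of \cite{KN}, Theorem~4.3, provides for each derivation in \NLT\ a normal derivation with the same open assumptions and end-formula. Its proof follows the route
\[
\NLT \longrightarrow \SLT \longrightarrow \LT \longrightarrow
\text{cut-free }\LT \longrightarrow \text{cut-free }\SLT \longrightarrow
\text{normal }\NLT .
\]
The middle arrow is Kawai's cut-elimination theorem. Each of the other four is a rule-by-rule translation, and the passage through \LT\ follows a method of Africk \cite{Africk}. For classical logic without temporal operators, direct normalization proofs were given by von Plato and Siders \cite{PS} and recently by Suresh \cite{Suresh}, among others. These concern finite derivations with reductio ad absurdum and proceed by conversions whose termination has to be shown.

In this paper, the whole route is replaced by one transformation. Let $R$ be any elimination inference, with major premise $\mu$, minor premises $\de_n$ (if any), and conclusion $\ga$. We make the replacement
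{\small
\[
\infer[R]{\ga}{\infer*{\mu}{} & \infer*{\{\,\de_n\,\}}{}}
\qquad\longmapsto\qquad
\infer[\rn{EXM}^{u,v}]{\ga}{
  \infer[\rn{EXP}]{\ga}{[\neg\mu]^u & \infer*{\mu}{}}
  &
  \infer[R]{\ga}{[\mu]^v & \infer*{\{\,\de_n\,\}}{}}
}
\]}%
where (EXM) is excluded middle and (EXP) is explosion. The derivation of $\mu$ now ends in a \emph{minor} premise of (EXP), and the two major premises, $\neg\mu$ and $\mu$, are assumptions. Once this has been done at every elimination, the derivation is normal. This is the entire proof (Theorem~\ref{normal}). It needs no sequent calculus, no measure on formulas, and no case distinction on connectives. It preserves the set of open assumptions exactly, even when that set is infinite.

The underlying idea is an old one: a case distinction on an arbitrary formula is a form of cut. It is the basis of the calculus KE of D'Agostino and Mondadori \cite{DM}. Principles that simulate cut inside a cut-free calculus were studied, in higher-order logic, by Benzm\"uller, Brown, and Kohlhase \cite{BBK}. The requirement that all major premises be assumptions is the normal form of Tennant \cite{Tennant} and von Plato \cite{vP}. The contribution here is the observation that cut simulation, carried out inside \NLT, proves the theorem of \cite{KN} outright.

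One point of scope must be mentioned. Theorem~4.3 of \cite{KN} begins by calling all derivations ``normalizable'', and then gives the existence statement above as its precise form. The existence statement is what the proof in \cite{KN} addresses, and we prove it in full. However, Definition~3.7 of \cite{KN} uses the same word for the existence of a finite sequence of specified reductions ending in a normal derivation. We do not prove the theorem under that reading, because under that reading it is false (Proposition~\ref{stuck}).

For completeness, we also prove cut elimination for \SLT\ (Theorem~\ref{cutelim}) and the equivalence of \SLT\ and \NLT\ (Theorem~\ref{equiv}), without Kawai's theorem. Neither result is used for Theorem~\ref{normal}, which can be read immediately after the definitions in Section~\ref{nd}.

\section{Sequent calculus and cut elimination}

Formulas are built from propositional variables $p,q,\dots$ by $\to$, $\neg$, $\land$, $\lor$ and the temporal operators $\G$ (always), $\F$ (eventually), and $\X$ (next). The letters $i,j,k$ range over the set $\omega$ of natural numbers, and $\X^i\al$ is $\al$ preceded by $i$ occurrences of $\X$. In particular, $\X^0\al$ is $\al$. The letters $\GA,\SI$ stand for finite sets of formulas. Derivations are well-founded trees with finite or countable branching, so induction and recursion on derivations are available.

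We first recall the sequent calculus of \cite{KN}.

\begin{df}[\SLT]
A sequent has the form $\SEQ{\GA}{\ga}$, where $\ga$ is a formula or is empty. The initial sequents are $\SEQ{\X^ip,\GA}{\X^ip}$. The structural rules are
{\small
\[
\infer[\rn{cut}]{\SEQ{\GA,\SI}{\ga}}{\SEQ{\GA}{\al} & \SEQ{\al,\SI}{\ga}}
\qquad
\infer[\rn{we-right}]{\SEQ{\GA}{\al}}{\SEQ{\GA}{}}
\]}%
and the logical rules are
{\small
\[
\infer[\rn{$\to$left}]{\SEQ{\X^i(\al\to\be),\GA}{\ga}}{\SEQ{\GA}{\X^i\al} & \SEQ{\X^i\be,\GA}{\ga}}
\qquad
\infer[\rn{$\to$right}]{\SEQ{\GA}{\X^i(\al\to\be)}}{\SEQ{\X^i\al,\GA}{\X^i\be}}
\]
\[
\infer[\rn{$\neg$left}]{\SEQ{\X^i\neg\al,\GA}{}}{\SEQ{\GA}{\X^i\al}}
\quad
\infer[\rn{$\neg$right}]{\SEQ{\GA}{\X^i\neg\al}}{\SEQ{\X^i\al,\GA}{}}
\quad
\infer[\rn{ex-middle}]{\SEQ{\GA}{\ga}}{\SEQ{\X^i\neg\al,\GA}{\ga} & \SEQ{\X^i\al,\GA}{\ga}}
\]
\[
\infer[\rn{$\land$left}]{\SEQ{\X^i(\al\land\be),\GA}{\ga}}{\SEQ{\X^i\al,\X^i\be,\GA}{\ga}}
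\qquad
\infer[\rn{$\land$right}]{\SEQ{\GA}{\X^i(\al\land\be)}}{\SEQ{\GA}{\X^i\al} & \SEQ{\GA}{\X^i\be}}
\]
\[
\infer[\rn{$\lor$left}]{\SEQ{\X^i(\al\lor\be),\GA}{\ga}}{\SEQ{\X^i\al,\GA}{\ga} & \SEQ{\X^i\be,\GA}{\ga}}
\quad
\infer[\rn{$\lor$right1}]{\SEQ{\GA}{\X^i(\al\lor\be)}}{\SEQ{\GA}{\X^i\al}}
\quad
\infer[\rn{$\lor$right2}]{\SEQ{\GA}{\X^i(\al\lor\be)}}{\SEQ{\GA}{\X^i\be}}
\]
\[
\infer[\rn{Gleft}]{\SEQ{\X^i\G\al,\GA}{\ga}}{\SEQ{\X^{i+k}\al,\GA}{\ga}}
\qquad
\infer[\rn{Gright}]{\SEQ{\GA}{\X^i\G\al}}{\{\,\SEQ{\GA}{\X^{i+j}\al}\,\}_{j\in\omega}}
\]
\[
\infer[\rn{Fleft}]{\SEQ{\X^i\F\al,\GA}{\ga}}{\{\,\SEQ{\X^{i+j}\al,\GA}{\ga}\,\}_{j\in\omega}}
\qquad
\infer[\rn{Fright}.]{\SEQ{\GA}{\X^i\F\al}}{\SEQ{\GA}{\X^{i+k}\al}}
\]}%
A derivation is \emph{cut-free} if it does not use (cut).
\end{df}

The following standard facts are Propositions 2.5 and 2.6 of \cite{KN}. We include their proofs.

\begin{prop}\label{basic}
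In cut-free \SLT:
\begin{enumerate}
\item every sequent $\SEQ{\X^i\al,\GA}{\X^i\al}$ is derivable;
\item if $\SEQ{\GA}{\ga}$ is derivable, then so is $\SEQ{\GA,\SI}{\ga}$.
\end{enumerate}
\end{prop}
\begin{proof}
(1) We use induction on $\al$, for all $i$ and $\GA$. A variable gives an initial sequent, and the case $\X\be$ is the induction hypothesis for $\be$ and $i+1$. For $\to$, $\neg$, $\land$, and $\G$, apply the left rule to the induction hypotheses and then the right rule. For $\lor$ and $\F$, apply the right rules and then the left rule. For $\G$ and $\F$, take $k=j$ above the $j$th premise.

(2) Add $\SI$ to every antecedent of the derivation. Initial sequents and rule instances are preserved.
\end{proof}

\begin{thm}[Cut elimination for \SLT]\label{cutelim}
If $\SEQ{\GA}{\al}$ and $\SEQ{\al,\SI}{\ga}$ have cut-free derivations in \SLT, then so does $\SEQ{\GA,\SI}{\ga}$. Hence every sequent derivable in \SLT\ has a cut-free derivation.
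\end{thm}
\begin{proof}
Weaken both sequents by Proposition~\ref{basic}(2), and continue as follows, omitting (we-right) if $\ga$ is empty:
{\small
\[
\infer[\rn{ex-middle}.]{\SEQ{\GA,\SI}{\ga}}{
  \infer[\rn{we-right}]{\SEQ{\neg\al,\GA,\SI}{\ga}}{
    \infer[\rn{$\neg$left}]{\SEQ{\neg\al,\GA,\SI}{}}{\SEQ{\GA,\SI}{\al}}}
  &
  \SEQ{\al,\GA,\SI}{\ga}
}
\]}%
The second assertion follows by induction on derivations.
\end{proof}

\section{Natural deduction}\label{nd}

Next, we recall the natural deduction system and its notion of normality from Definitions 3.1, 3.3, and 3.5 of \cite{KN}.

\begin{df}[\NLT]
Derivations are generated from assumptions by the following rules, in which $\al,\be,\ga$ are arbitrary formulas:
{\small
\[
\infer[\rn{$\to$I}]{\X^i(\al\to\be)}{\infer*{\X^i\be}{[\X^i\al]}}
\qquad
\infer[\rn{$\to$E}]{\X^i\be}{\X^i(\al\to\be) & \X^i\al}
\]
\[
\infer[\rn{EXP}]{\ga}{\X^i\neg\al & \X^i\al}
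\qquad
\infer[\rn{EXM}]{\ga}{\infer*{\ga}{[\X^i\neg\al]} & \infer*{\ga}{[\X^i\al]}}
\qquad
\infer[\rn{$\neg$I}]{\X^i\neg\al}{\infer*{\X^j\neg\ga}{[\X^i\al]} & \infer*{\X^j\ga}{[\X^i\al]}}
\]
\[
\infer[\rn{$\land$I}]{\X^i(\al\land\be)}{\X^i\al & \X^i\be}
\qquad
\infer[\rn{$\land$E1}]{\X^i\al}{\X^i(\al\land\be)}
\qquad
\infer[\rn{$\land$E2}]{\X^i\be}{\X^i(\al\land\be)}
\]
\[
\infer[\rn{$\lor$I1}]{\X^i(\al\lor\be)}{\X^i\al}
\qquad
\infer[\rn{$\lor$I2}]{\X^i(\al\lor\be)}{\X^i\be}
\qquad
\infer[\rn{$\lor$E}]{\ga}{\X^i(\al\lor\be) & \infer*{\ga}{[\X^i\al]} & \infer*{\ga}{[\X^i\be]}}
\]
\[
\infer[\rn{GI}]{\X^i\G\al}{\{\,\X^{i+j}\al\,\}_{j\in\omega}}
\qquad
\infer[\rn{GE}]{\X^{i+k}\al}{\X^i\G\al}
\qquad
\infer[\rn{FI}]{\X^i\F\al}{\X^{i+k}\al}
\qquad
\infer[\rn{FE}.]{\ga}{\X^i\F\al & \infer*{\{\,\ga\,\}_{j\in\omega}}{[\X^{i+j}\al]}}
\]}%
Square brackets mark discharged assumptions. As usual, labels record which assumption occurrences an inference discharges. Vacuous discharge is permitted in ($\to$I). Nothing below depends on whether it is permitted in the other rules. We write $\oa(\D)$ for the set of open assumptions of a derivation $\D$, and $\en(\D)$ for its end-formula.
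\end{df}

\begin{df}
The \emph{elimination rules} are ($\to$E), ($\land$E1), ($\land$E2), ($\lor$E), (GE), (FE), and (EXP). In each of them, the leftmost premise is the \emph{major premise} and any others are \emph{minor premises}. Thus the major premise of (EXP) is $\X^i\neg\al$. All remaining rules, including (EXM), are \emph{introduction rules}.
\end{df}

\begin{df}\label{normaldef}
A \emph{maximum formula} is a formula occurrence that is both the major premise of an elimination rule and the conclusion of an introduction rule, of ($\lor$E), or of (EXP). A derivation without maximum formulas is \emph{normal}.
\end{df}

\begin{rmk}
The reductions in \cite{KN} suggest that (FE) should be listed beside ($\lor$E) in Definition~\ref{normaldef}. Our results hold in either case, since in the normal derivations constructed below a major premise is not the conclusion of any rule.
\end{rmk}

\section{Equivalence and normalization}

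We begin with the usual translations between the two systems (compare Lemma~4.1 of \cite{KN}). They serve only for the equivalence theorem, so they do not have to produce normal derivations. We write $\GA\rhd\be$ if \NLT\ has a derivation $\D$ with $\oa(\D)\subseteq\GA$ and $\en(\D)=\be$.

\begin{lm}\label{trans}
Let $\GA$ be a finite set of formulas.
\begin{enumerate}
\item If $\GA\rhd\be$, then $\SEQ{\GA}{\be}$ is derivable in \SLT.
\item If $\SEQ{\GA}{\ga}$ has a cut-free derivation in \SLT, then $\GA\rhd\de$, where $\de$ is $\ga$ if $\ga$ is a formula, and $\de$ is arbitrary if $\ga$ is empty.
\end{enumerate}
\end{lm}
\begin{proof}
(1) We use induction on the derivation, for all finite $\GA$ containing its open assumptions.
\begin{enumerate}
\item[(a)] An assumption is covered by Proposition~\ref{basic}(1).
\item[(b)] An introduction other than ($\neg$I) becomes the corresponding right rule, or (ex-middle) in the case of (EXM).
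\item[(c)] For ($\neg$I), we have $\SEQ{\X^i\al,\GA}{\X^j\neg\ga}$ and $\SEQ{\X^i\al,\GA}{\X^j\ga}$. Apply ($\neg$left) to the second sequent, cut with the first, and apply ($\neg$right).
\item[(d)] For an elimination with major premise $\mu$ and conclusion $\be$, the left rule for $\mu$ gives $\SEQ{\mu,\GA}{\be}$; for (EXP), we use ($\neg$left) followed by (we-right). Each premise of that left rule is given by the induction hypothesis for a minor premise or by Proposition~\ref{basic}(1). Now cut with $\SEQ{\GA}{\mu}$.
\end{enumerate}

(2) Any formula $\al$ can be added to the open assumptions of a derivation of $\de$, by inferring $\de\land\al$ and then $\de$. So an assumption that is to be discharged may always be taken to occur. We use induction on the cut-free derivation.
\begin{enumerate}
\item[(a)] An initial sequent becomes an assumption, and (we-right) is covered by the induction hypothesis.
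\item[(b)] A right rule other than ($\neg$right) becomes the corresponding introduction, and (ex-middle) becomes (EXM) with conclusion $\de$.
\item[(c)] For ($\neg$right), the induction hypothesis gives $\X^i\al,\GA\rhd\neg p$ and $\X^i\al,\GA\rhd p$. Apply ($\neg$I).
\item[(d)] For ($\neg$left), ($\lor$left), and (Fleft), assume the principal formula and apply (EXP), ($\lor$E), and (FE), respectively, with conclusion $\de$.
\item[(e)] For ($\to$left), ($\land$left), and (Gleft), assume the principal formula and derive from it the active antecedent formulas by the corresponding eliminations. For ($\to$left), the first induction hypothesis supplies the minor premise. Substitute these derivations for the matching open assumptions in the derivation of $\de$ given by the induction hypothesis. \qedhere
\end{enumerate}
\end{proof}

\begin{thm}[Equivalence of \NLT\ and \SLT]\label{equiv}
For a finite set $\GA$ and a formula $\be$, the sequent $\SEQ{\GA}{\be}$ is derivable in \SLT\ iff $\GA\rhd\be$.
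\end{thm}
\begin{proof}
Combine Lemma~\ref{trans} and Theorem~\ref{cutelim}.
\end{proof}

We now come to the main theorem. Its proof uses only the definitions of Section~\ref{nd}.

\begin{thm}[Normal form for \NLT]\label{normal}
For every derivation $\D$ in \NLT\ there is a normal derivation $\D^*$ in \NLT\ with $\oa(\D^*)=\oa(\D)$ and $\en(\D^*)=\en(\D)$. Moreover, every major premise of an elimination in $\D^*$ is an open or discharged assumption.
\end{thm}
\begin{proof}
By recursion on $\D$, we construct a derivation $\D^*$ that has the same end-formula and the same open assumption occurrences as $\D$, with their labels, and in which the major premises of all eliminations are assumptions. Such a derivation is normal, because an assumption is not the conclusion of a rule.

If $\D$ is an assumption, let $\D^*=\D$. If $\D$ ends with an introduction, apply the same inference, with the same discharges, to the transformed derivations of its premises. This adds no elimination.

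Otherwise $\D$ ends with an elimination $R$. Let $\ga$ be its conclusion, $\D_0$ the derivation of its major premise $\mu$, and $(\E_n)$ the empty, finite, or infinite family of derivations of its minor premises $\de_n$. With fresh labels $u$ and $v$, let $\D^*$ be
\[
\infer[\rn{EXM}^{u,v}.]{\ga}{
  \infer[\rn{EXP}]{\ga}{[\neg\mu]^u & \infer*[\D_0^*]{\mu}{}}
  &\qquad
  \infer[R]{\ga}{[\mu]^v & \infer*[\E_n^*]{\{\,\de_n\,\}}{}}
}
\]
Here (EXP) and (EXM) are the instances with $i=0$ and $\al=\mu$. An elimination discharges assumptions only above its minor premises, so $R$ makes the same discharges as in $\D$. The inference (EXM) discharges the two new assumption occurrences and nothing else. Hence the open assumption occurrences are those of $\D$. The major premises of the two displayed eliminations are the assumptions $\neg\mu$ and $\mu$. Every other elimination lies within $\D_0^*$ or some $\E_n^*$, where the induction hypothesis applies.
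\end{proof}

\begin{rmk}
No subderivation is copied, and two inferences are added for each elimination. A finite derivation with $n$ inferences therefore yields a normal one with at most $3n$ inferences. The proof also allows $\oa(\D)$ to be infinite, as it can be in the presence of (GI) and (FE). Such a derivation has no corresponding sequent in \SLT, whose antecedents are finite.
\end{rmk}

Finally, we consider the other reading of ``normalizable''. Definition~3.6 of \cite{KN} specifies a reduction $\gg$ at a maximum formula, by cases on the rule that concludes that formula. We need only one feature of this definition. The cases for (EXM), clauses 5 and 6, require the maximum formula to have one of the forms $\X^i(\al\to\be)$, $\X^i(\al\land\be)$, $\X^i(\al\lor\be)$, or $\X^i\neg\al$.

\begin{prop}\label{stuck}
There is a finite derivation in \NLT\ from which no sequence of $\gg$-reductions, as defined in \cite{KN}, leads to a normal derivation.
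\end{prop}
\begin{proof}
Consider
{\small
\[
\infer[\rn{GE}.]{p}{
  \infer[\rn{EXM}^{u,v}]{\G p}{
    \infer[\rn{$\to$E}]{\G p}{\neg q\to\G p & [\neg q]^u}
    &
    \infer[\rn{$\to$E}]{\G p}{q\to\G p & [q]^v}
  }
}
\]}%
The conclusion $\G p$ of (EXM) is a maximum formula, and it is the only one. It has none of the four forms above. So the derivation is not normal, and no reduction applies to it.
\end{proof}

\begin{rmk}
Further clauses for (EXM) would not suffice as long as a step acts at one maximum formula. For each $j$, derive $\X^jp$ from $\G p$ by (GE), infer $\X^jp\land\X^jp$ from two copies of this derivation, and return to $\X^jp$ by ($\land$E1). Then apply (GI). There is one maximum formula above each of the infinitely many premises. A reduction at one of them leaves the others in place, so no finite sequence removes them all.
\end{rmk}

\section{Concluding remarks}

The normal form theorem for \NLT\ and the cut-elimination theorem for \SLT\ have a common elementary source: excluded middle for arbitrary formulas, together with explosion, simulates cut. The temporal rules play no special part. The proof of Theorem~\ref{normal} relies on unrestricted (EXM), so it does not apply to the intuitionistic variant of \cite{KNj}. Nor do our arguments reprove Kawai's theorem for \LT, which has no such rule.

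The proof also shows the limits of this notion of normality. Every formula of $\D$ still occurs in $\D^*$, so normality in the sense of \cite{KN} does not imply a subformula property, and none is stated there. To control the formulas in a derivation, one has to restrict (EXM) or strengthen the definition. For example, K\"urbis \cite{Kurbis} counts as maximal a major premise of an elimination that is discharged by a general introduction rule. For a stronger normal form of that kind, the route through \LT\ taken by Kamide and Negri remains a natural approach.

\end{document}
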